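\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Gb}{\bar{\mathcal{G}}}
\newcommand{\Eb}{\bar{\mathcal{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Backlash and Limited Reach of Sampled $k$-hop Distributed Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

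\begin{abstract}
The $k$-hop input observer of Zaccherini, Liu and Dimarogonas is exact in continuous time. We ask how far it reaches when it is run with gain $\pi$ and sampling period $h$, by synchronous Euler steps on a fixed undirected graph. We prove that it acquires a backlash, and we give upper and lower bounds on the width that hold for every initial condition and coincide on trees. If $\eta$ agents observe the input and degrees are at most $\Delta$, there are arbitrarily slow bounded inputs for which an agent only two hops away has a recurring error of at least $(\eta/\Delta^2-3)\pi h$. For slow inputs, the error from the worst initial condition is a weighted maximum cut, up to $3\pi h$. Moreover, if the input stays in an interval of length $U$ and repeatedly rests long enough at both ends, then at most $\Delta^2U/(2\pi h)$ agents beyond two hops keep responding to it, however large $k$ is.
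\end{abstract}

\section{Introduction}

Cooperative tasks often couple agents that share no communication link. A $k$-hop distributed observer closes this gap by letting each agent reconstruct the states and inputs of the agents within distance $k$ from messages exchanged with its neighbors. When the reconstruction is exact after a finite time, a controller can be designed as if the missing links were present. It is therefore important to know how large $k$ can be on a digital platform.

Finite-time $k$-hop observers were introduced in \cite{GM} and refined in \cite{ZLD}, where only agents at distance two or more are estimated. The input observer of \cite{ZLD} moves each estimate at a fixed speed $\pi$, in the direction given by the sign of a local disagreement. For this law it is known from \cite{CRM} that any $\pi$ exceeding the slope bound of the input gives exact convergence, whatever the size of the graph. Later designs include prescribed performance observers on switching digraphs \cite{ZLD2} and observers for discrete-time linear agents \cite{LYT}.

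Several works address sampling and quantization. Period-two orbits of discretized single-input sliding modes are described in \cite{GY}. Upper bounds on the error that vanish with the sampling period are given in \cite{AGUH} for distributed differentiators and in \cite{DP} for sign-based distributed optimization. In \cite{CF}, a quantized consensus model is shown to have rest points far from consensus. Upper bounds and particular rest points, however, leave open whether a well-initialized observer can follow a slow input accurately. We know of no earlier lower bound that grows with the network and holds for every initialization.

This paper asks how many agents can follow the observed one once the observer of \cite{ZLD} is sampled with period $h$. Each estimate then moves by $\delta=\pi h$ per sample, so one might expect an error of a few $\delta$ per hop. For synchronous Euler steps on a fixed undirected graph, we prove instead the following.
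\begin{enumerate}
\item From every initial condition the observer has a backlash: once the input has risen or fallen far enough, the estimates trail it by offsets that persist however slowly it moves. We bound these offsets from both sides, with equality on trees (Theorem~\ref{th:backlash}).
\item For bounded degrees and input slope bounds between $0$ and $\pi$, the worst ultimate error has order $\delta\|M^{-1}\|_\infty$ on large neighborhoods, where $M$ is the observer matrix of \cite{ZLD}. This is at least linear in the number of observing agents. For slow inputs and the worst initial condition, we determine the error of each agent on every graph up to $3\delta$ (Theorem~\ref{th:accuracy}, Corollary~\ref{cor:size}).
\item If a bounded input repeatedly rests long enough at its two extreme values, all but a number of agents independent of $k$ eventually stop responding. An averaged version holds for every bounded input (Theorem~\ref{th:reach}).
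\end{enumerate}

The closest mathematical work concerns the parallel chip-firing game \cite{BG,Lev}. Wang and Lannan \cite{WL} proved that an undriven game on a connected graph $(V,E)$ has period two whenever its number of chips lies strictly between $2|E|-|V|$ and $2|E|$. Our lower bound is a driven, agent-by-agent counterpart of this window of one chip per vertex. Our formula for trees is related to the description of periodically driven games on trees in \cite{JSZ}. We borrow the energy function of threshold networks \cite{GFP}, the no-passing property \cite{Mid}, the least action principle \cite{FLP}, Dhar's burning order \cite{Dhar}, and edge-by-edge accounting as in \cite{BLS,WL}. The versions needed here are proved in full.

Section~\ref{sec:prelim} states the problems and Section~\ref{sec:basic} gives basic properties of the sampled observer. Sections~\ref{sec:backlash} and~\ref{sec:reach} treat its backlash and its reach. Section~\ref{sec:design} gives a consequence for the state observer and a remedy. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} concludes.

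\section{Preliminaries and Problem Setting}\label{sec:prelim}

\textbf{Notation}: Inequalities between vectors hold componentwise, and a scalar added to or compared with a vector acts on every component. We write $\one$ for the vector of ones, $\one_S$ for the indicator of a set $S$, and $\|\cdot\|_\infty$ for the maximum norm and the induced matrix norm. As in \cite{ZLD}, $\sign(x)$ equals $1$ for $x\ge0$ and $-1$ otherwise.

\subsection{Communication graph}

Let $\mathcal G$ be a finite, simple, connected, undirected graph with degrees at most $\Delta$, and let $\mathcal N_v$ be the set of neighbors of $v$. Fix an observed agent $i$ and an integer $k\ge2$. The observing agents are those whose distance from $i$ lies between $2$ and $k$. Denote their set by $\Ob$ and assume $\eta=|\Ob|\ge1$. For $v\in\Ob$ put
\begin{equation}
p_v=|\mathcal N_v\cap\mathcal N_i|,\qquad m=\sum_{v\in\Ob}p_v\le\Delta^2 .
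\end{equation}
The number $m$ does not depend on $k$. The set $\In=\{v\in\Ob:p_v=0\}$ consists of the observing agents beyond two hops. The matrix $M_i^{\text{kc}}$ of \cite{ZLD} is $M=L+\operatorname{diag}(p)$, where $L$ is the Laplacian of the subgraph induced by $\Ob$.

Add to this subgraph a node $0$, joined to each $v$ by $p_v$ parallel edges. The resulting multigraph $\Gb$, with edge set $\Eb$, is connected and has at most $\Delta\eta$ edges. Sums over neighbors $w\sim v$, sums over edges $vw$, and degrees refer to $\Gb$ and count multiplicities. Let $D_v\le k-1$ be the distance from $v$ to $0$. If vectors $f,g$ on $\Ob$ are extended by $f_0=g_0=0$, then
\begin{equation}\label{eq:green}
f^\top Mg=\sum_{vw}(f_v-f_w)(g_v-g_w).
\end{equation}
Hence $M$ is positive definite. Since its off-diagonal entries are nonpositive, $M^{-1}$ has nonnegative entries.

\subsection{Sampled observer}

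The input observer of \cite{ZLD} treats the components of the input $u_i$ separately, so we take $u_i$ scalar. With $\hat u$ the vector of estimates held by the agents of $\Ob$, it reads
\begin{equation}\label{eq:cont}
\dot{\hat u}=\pi\sign\big(M(u_i\one-\hat u)\big).
\end{equation}

\begin{assumption}\label{as:sampling}
All agents evaluate the right-hand side of \eqref{eq:cont} at the times $0,h,2h,\dots$, from exact and undelayed data, and hold it until the next sample.
\end{assumption}

Assumption~\ref{as:sampling} is in force throughout. We measure signals in units of $\delta=\pi h$. For $t=0,1,\dots$ let $r(t)=u_i(th)/\delta$, $a(t)=\hat u(th)/\delta$ and $e(t)=r(t)\one-a(t)$. With the convention $a_0=r$, the observer becomes
\begin{equation}\label{eq:obs}
\begin{split}
a_v(t+1)&=a_v(t)+s_v(t),\quad s_v(t)=\sign(y_v(t)),\\
y_v(t)&=\sum_{w\sim v}\big(a_w(t)-a_v(t)\big)=(Me(t))_v .
\end{split}
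\end{equation}
An \emph{input} is any real sequence $r$. It has \emph{rate} $\rho$ if $|r(t+1)-r(t)|\le\rho$ for all $t$. A slope bound $|\dot u_i|\le d$ gives the rate $\rho=d/\pi$, and the tuning of \cite[Th.~2]{ZLD} implies $\rho<1$.

Write $\alpha=a(0)$ and set $\alpha_0=0$. Every solution satisfies
\begin{equation}\label{eq:parity}
a_v(t)\in\alpha_v+t+2\Z,\qquad v\in\Ob .
\end{equation}
Let $\phi_v\in[0,2)$ be the residue of $-(M\alpha)_v$ modulo $2$. For $v\in\In$, \eqref{eq:parity} gives $y_v(t)\in\phi_v+2\Z$, and therefore
\begin{equation}\label{eq:gap}
\begin{split}
s_v(t)=1\ &\Rightarrow\ y_v(t)\ge\phi_v,\\
s_v(t)=-1\ &\Rightarrow\ y_v(t)\le\phi_v-2 .
\end{split}
\end{equation}
A solution in which every estimate alternates between two values is called a \emph{two-cycle}.

\begin{example}\label{ex:broom}
Let $k=3$ and let $\mathcal G$ be a path of length two from $i$ to $j$, with $\nu$ leaves attached to $j$. For $\alpha=0$ the leaves hold a common estimate, so the state is a pair $(a_j,a_{\text{leaf}})$. By \eqref{eq:obs}, the states $(c,c)$ and $(c-1,c+1)$ are mapped to each other as long as
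\begin{equation}\label{eq:broom}
c-1-2\nu\le r(t)<c .
\end{equation}
Agent $j$ receives the true input at every sample, yet it ignores all motion in an interval of length $2\nu+1$.
\end{example}

\begin{problem}\label{pb:accuracy}
For $j\in\Ob$ and $0<\rho<1$, determine
\begin{equation}
E_j(\alpha,\rho)=\sup_r\ \limsup_{t\to\infty}|e_j(t)|,
\end{equation}
where $r$ ranges over the bounded inputs of rate $\rho$.
\end{problem}

\begin{problem}\label{pb:reach}
For an input confined to a given interval, bound the number of agents that keep responding to it.
\end{problem}

\subsection{Graph quantities}

For a probability vector $q$ on $\Ob$, let $g=M^{-1}q\ge0$, put $g_0=0$, and define
\begin{equation}
\begin{aligned}
\tau_q&=\sum_{v\in\Ob}g_v, & T_q&=\sum_{vw}(g_v+g_w),\\
\ell_q&=\sum_{vw}|g_v-g_w|, & \Gamma_q&=\max_{S\subseteq\Ob}\sum_{vw\in\partial S}(g_v+g_w),
\end{aligned}
\end{equation}
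where $\partial S$ is the set of edges with exactly one end in $S$. We use the subscript $j$ when $q$ is concentrated at $j$. Thus $\tau_j=(M^{-1}\one)_j$, and $T_j=\sum_vg_v\deg v$ is the mean time for a random walk on $\Gb$ to go from $j$ to $0$. The quantity $\Gamma_j$ is a weighted maximum cut, and $\ell_j$ will be a correction term.

\begin{lemma}\label{lem:graph}
The following statements hold.
\begin{enumerate}
\item $\tau_q\le T_q\le\Delta\tau_q$, $\ell_q\le T_q$ and $T_q/2\le\Gamma_q\le T_q$. If $\Gb$ is bipartite, then $\Gamma_q=T_q$.
\item $\ell_q^2\le T_q\ln(1+2|\Eb|)$.
\item For $q=p/m$ we have $\tau_q=\eta/m$ and $\ell_q=1$. Also, $\max_j\tau_j=\|M^{-1}\|_\infty\ge1/\lambda_{\min}(M)\ge\eta/m$.
\item If $\Gb$ is a tree, then $\ell_j=D_j$ and $\Gamma_j=2\tau_j-D_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) A uniformly random set $S$ cuts each edge with probability $1/2$, so $\Gamma_q\ge T_q/2$. The other claims follow from the definitions and $1\le\deg v\le\Delta$.

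2) Let $\varepsilon=T_q/(2|\Eb|)$ and $f_v=\ln(1+g_v/\varepsilon)$. Since $g_v\le T_q$, we have $f^\top Mg=f^\top q\le\ln(1+2|\Eb|)$. For $x,x'>0$ one has $(x-x')\ln(x/x')\ge2(x-x')^2/(x+x')$. Hence \eqref{eq:green} gives
\[
\sum_{vw}\frac{(g_v-g_w)^2}{g_v+g_w+2\varepsilon}\le\frac12\ln(1+2|\Eb|).
\]
The denominators sum to $2T_q$, and the Cauchy--Schwarz inequality yields the claim.

3) Since $M\one=p$, the choice $q=p/m$ gives $g=\one/m$. The norm $\|M^{-1}\|_\infty$ is the largest row sum and dominates the spectral radius. Finally, $\lambda_{\min}(M)\le\one^\top M\one/\eta=m/\eta$.

4) Let $g_v$ be the number of edges shared by the paths from $0$ to $v$ and from $0$ to $j$. Then \eqref{eq:green} telescopes to $f_j$ for every $f$, so $g$ is the $j$-th column of $M^{-1}$, and $\ell_j=D_j$. On each edge the end farther from $0$ maximizes $g$. Therefore $T_j+\ell_j=2\sum_{vw}\max(g_v,g_w)=2\tau_j$, and $\Gamma_j=T_j$ by 1).
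\end{proof}

\section{Sampled $k$-hop Input Observer}\label{sec:basic}

We first establish an order property, an upper bound on the error, and the behavior under constant inputs. Note that adding the same constant to $a$ and $r$ maps solutions of \eqref{eq:obs} to solutions.

\begin{lemma}\label{lem:order}
Let $a,a'$ solve \eqref{eq:obs} with inputs $r,r'$. Suppose that the entries of $a'(t)-a(t)$ are nonnegative even integers and that $r(t)\le r'(t)$. Then the entries of $a'(t+1)-a(t+1)$ are nonnegative even integers.
\end{lemma}

\begin{proof}
Each difference changes by $0$ or $\pm2$, so only an agent with $a_v'(t)=a_v(t)$ needs checking. For such an agent $y'_v(t)\ge y_v(t)$, and hence $s'_v(t)\ge s_v(t)$.
\end{proof}

\begin{lemma}\label{lem:upper}
If the input has rate $\rho<1$, then $|e_j(t)|\le T_j+\ell_j$ for all $j\in\Ob$ and all large $t$.
\end{lemma}

\begin{proof}
With $s_0(t)=r(t+1)-r(t)$,
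\begin{equation}\label{eq:dy}
y_v(t+1)-y_v(t)=\sum_{w\sim v}\big(s_w(t)-s_v(t)\big).
\end{equation}
Suppose that the set $S\subseteq\Ob$ of agents with $s_v(t)=1$ for all large $t$ is nonempty. Some $v\in S$ has a neighbor outside $S$, possibly node $0$. For this $v$, \eqref{eq:dy} is eventually nonpositive and is infinitely often at most $\rho-1$. Thus $y_v\to-\infty$, contradicting $v\in S$. Hence every agent steps down infinitely often.

For large $t$, let $t_v$ be the last time before $t$ with $s_v=-1$. Since $y_v(t_v)<0$,
\[
y_v(t)\le\sum_{w\sim v}\ \sum_{t'=t_v}^{t-1}\big(s_w(t')-s_v(t')\big).
\]
Each inner sum is at most $2$, and it is at most $0$ if $w\in\Ob$ and $t_w\ge t_v$. So each edge makes a positive contribution at no more than one of its ends. With $g$ the $j$-th column of $M^{-1}$,
\[
e_j(t)=g^\top y(t)\le\sum_{vw}2\max(g_v,g_w)=T_j+\ell_j .
\]
Exchanging upward and downward steps bounds $-e_j(t)$.
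\end{proof}

\begin{lemma}\label{lem:cycle}
Under a constant input, every solution of \eqref{eq:obs} reaches a two-cycle in finite time.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:upper} and \eqref{eq:parity}, the solution takes finitely many values, so it is eventually periodic. The function $V(t)=e(t+1)^\top Me(t)$ satisfies
\[
V(t)-V(t-1)=-\sum_{v\in\Ob}\big(s_v(t)+s_v(t-1)\big)y_v(t).
\]
Every summand is nonnegative, and it is positive if $s_v(t)=s_v(t-1)=-1$. On the periodic part $V$ must be constant, so no agent steps down twice in a row. Each agent makes equally many upward and downward steps in a period. Hence its steps alternate.
\end{proof}

\begin{remark}
Give each $v\in\In$ a number $\deg v+\lfloor y_v/2\rfloor$ of chips. By \eqref{eq:dy}, an agent with at least $\deg v$ chips loses $\deg v$ of them, and each agent gains one chip per neighbor that steps up. This is the rule of parallel chip-firing, which explains the origin of our tools.
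\end{remark}

\section{Backlash of the $k$-hop Input Observer}\label{sec:backlash}

To address Problem~\ref{pb:accuracy}, we construct barriers that the estimates cannot cross, and then locate the lowest one. Fix $\alpha$. For an integer vector $z$ on $\Ob\cup\{0\}$ and $v\in\Ob$, let
\begin{equation}
Y_v(z)=\sum_{w\sim v}\Big(\alpha_w-\alpha_v+2\Big\lfloor\frac{z_w-z_v}{2}\Big\rfloor\Big).
\end{equation}
Then $Y_v(z)\in\phi_v+2\Z$ for every $v\in\Ob$. Moreover, $Y_v$ is nondecreasing in $z_w$ for $w\ne v$, and it is unchanged if the same integer is added to all entries of $z$.

\begin{definition}
The vector $z$ is a \emph{ceiling} of level $z_0$ if $Y_v(z)<0$, or equivalently $Y_v(z)\le\phi_v-2$, for all $v\in\Ob$.
\end{definition}

In what follows, $\alpha+z$ denotes a vector on $\Ob$.

\begin{lemma}\label{lem:ceiling}
Consider solutions of \eqref{eq:obs} that satisfy \eqref{eq:parity}.
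\begin{enumerate}
\item If $z$ is a ceiling, $a(t)\le\alpha+z$ and $r(t)\le z_0-1$, then $a(t+1)\le\alpha+z$.
\item If a two-cycle for a constant input $n\in\Z$ has upper values $\alpha+z$, then $z$, extended by $z_0=n$, is a ceiling.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $a_v(t)=\alpha_v+z_v$, and put $\xi_w=a_w(t)-\alpha_w-z_v$. Then $y_v(t)=\sum_{w\sim v}(\alpha_w-\alpha_v+\xi_w)$. By \eqref{eq:parity}, $\xi_w$ is an even integer for $w\in\Ob$.

1) Only such an agent $v$ could cross the barrier. For $w\in\Ob$ we have $\xi_w\le z_w-z_v$, while $\xi_0\le z_0-z_v-1$. In both cases $\xi_w\le2\lfloor(z_w-z_v)/2\rfloor$. Hence $y_v(t)\le Y_v(z)<0$, and $v$ steps down.

2) Take a time at which $v$ is at its upper value, so that $y_v(t)<0$. For $w\in\Ob$, $\xi_w$ is the even one among $z_w-z_v$ and $z_w-z_v-1$, while $\xi_0=z_0-z_v$. In both cases $\xi_w\ge2\lfloor(z_w-z_v)/2\rfloor$. Hence $Y_v(z)\le y_v(t)<0$.
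\end{proof}

The next lemma is the key step. It involves the quantity
\begin{equation}
\mu_q=\sum_{v\in\Ob}g_v(\phi_v-1),\qquad|\mu_q|\le\tau_q ,
\end{equation}
through which the initial condition enters our bounds.

\begin{lemma}\label{lem:least}
There is a componentwise least ceiling $z^*$ of level $0$. For every probability vector $q$, the vector $b^+=-(\alpha+z^*)$ satisfies
\begin{equation}\label{eq:least}
\tau_q-\ell_q\le q^\top b^+-\mu_q\le\Gamma_q-\tau_q .
\end{equation}
\end{lemma}

\begin{proof}
Ceilings of level $0$ exist by Lemmas~\ref{lem:cycle} and~\ref{lem:ceiling}. Let $z$ be one, and put $b=-(\alpha+z)$. Call an edge $vw$ \emph{odd} if $z_v-z_w$ is odd, and let $o_v$ be the number of odd edges at $v$. Then
\begin{equation}\label{eq:Mb}
(Mb)_v=\sum_{w\sim v}(\alpha_w-\alpha_v+z_w-z_v)=Y_v(z)+o_v .
\end{equation}
The right-hand side is less than $\deg v$, so $b_j\le T_j$ for all $j$. The ceilings of level $0$ are therefore bounded below. They are closed under componentwise minima by the monotonicity of $Y_v$. Hence $z^*$ exists. From now on, odd edges refer to $z^*$.

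The odd edges form the cut $\partial\{v:z_v^*\text{ is odd}\}$. Multiplying \eqref{eq:Mb} by $g_v\ge0$ and summing gives
\[
q^\top b^+\le\sum_vg_v(\phi_v-2)+\Gamma_q=\mu_q-\tau_q+\Gamma_q .
\]

For the lower bound, let $S\subseteq\Ob$ be nonempty. By minimality, $z^*-\one_S$ is not a ceiling. For $v\in\Ob\setminus S$ we have $Y_v(z^*-\one_S)\le Y_v(z^*)<0$. So some $v\in S$ satisfies
\begin{equation}\label{eq:burn}
\phi_v\le Y_v(z^*-\one_S)=Y_v(z^*)+2\,o_v(S),
\end{equation}
where $o_v(S)$ counts the odd edges from $v$ to nodes outside $S$. The equality holds because $\lfloor(x+1)/2\rfloor-\lfloor x/2\rfloor$ is $1$ for odd $x$ and $0$ for even $x$.

Start from $S=\Ob$ and repeatedly remove an agent satisfying \eqref{eq:burn}. This orders the nodes of $\Gb$, with node $0$ placed first. Write $o_v=o_v^-+o_v^+$, where $o_v^-$ and $o_v^+$ count the odd edges to earlier and to later nodes. By \eqref{eq:Mb} and \eqref{eq:burn},
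\[
(Mb^+)_v\ge\phi_v+o_v^+-o_v^- .
\]
Multiply by $g_v$ and sum. An odd edge with earlier end $v$ and later end $w$ contributes $g_v-g_w$, also when $v=0$. Hence $q^\top b^+\ge\sum_vg_v\phi_v-\ell_q=\mu_q+\tau_q-\ell_q$.
\end{proof}

\begin{theorem}\label{th:backlash}
Consider the sampled observer \eqref{eq:obs} with any initial condition $\alpha$. There are vectors $b^+,b^-$, independent of the input, with the following properties.
\begin{enumerate}
\item For every probability vector $q$,
\begin{equation}\label{eq:bpm}
\tau_q-\ell_q\le q^\top b^\pm\mp\mu_q\le\Gamma_q-\tau_q .
\end{equation}
In particular, the \emph{backlash width} $W_j=b_j^++b_j^-$ satisfies
\begin{equation}\label{eq:width}
2(\tau_j-\ell_j)\le W_j\le2(\Gamma_j-\tau_j).
\end{equation}
If $\Gb$ is a tree, then $b_j^\pm=\tau_j-D_j\pm\mu_j$.
\item Let the input be arbitrary and let $t_*\le t$. If $r(t)$ is the maximum of $r$ on $[t_*,t]$ and $r(t)\ge a(t_*)+b^+$, then
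\[
e(t)\ge b^+-2 .
\]
If $r(t)$ is the minimum of $r$ on $[t_*,t]$ and $r(t)\le a(t_*)-b^-$, then $e(t)\le-b^-+2$.
\item There is $\rho_0>0$, depending on $\Gb$ and $\alpha$, such that for every input of rate $\rho_0$ and all large $t$,
\[
-b^--3\le e(t)\le b^++3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b^+$ from Lemma~\ref{lem:least}, which gives \eqref{eq:bpm} for the upper signs.

For 2), put $n=\lceil r(t)\rceil+1$. The vector $z^*+n$ is a ceiling of level $n$, and $a(t_*)\le n-b^+=\alpha+z^*+n$. Moreover $r\le n-1$ on $[t_*,t]$. Lemma~\ref{lem:ceiling} and induction give $a(t)\le n-b^+$. Thus $e(t)\ge b^++r(t)-n\ge b^+-2$.

For 3), consider the finite set
\[
\mathcal X=\{x\in\alpha+\Z^{\Ob}:|x_j|\le T_j+\ell_j+2\ \ \forall j\in\Ob\}.
\]
By Lemma~\ref{lem:cycle}, there is $N\ge2$ such that, under zero input, every solution starting in $\mathcal X$ is on a two-cycle after $N$ steps. Let $r$ have rate $1/N$, let $t$ be large, and let $n$ be the floor of the minimum of $r$ on $[t-N,t]$. On this interval $n\le r\le n+2$. Hence $a(t-N)-n\in\mathcal X$ by Lemma~\ref{lem:upper}.

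Let $a'$ be the solution with constant input $n$ and $a'(t-N)=a(t-N)$. At time $t$ it is on a two-cycle. By Lemma~\ref{lem:ceiling} and the minimality of $z^*$, the upper values of this cycle are at least $n-b^+$. Lemma~\ref{lem:order} now gives $a(t)\ge a'(t)\ge n-b^+-1$, so $e(t)\le b^++3$.

It remains to construct $b^-$. The pair $(-a,-r)$ solves \eqref{eq:obs} from $-\alpha$, with the convention $\sign(0)=-1$. For this mirrored system, define ceilings by $Y_v\le0$ and use the residues $\phi'_v=2-\phi_v\in(0,2]$. The ceiling condition is then $Y_v\le\phi'_v-2$, and its negation is $Y_v\ge\phi'_v$. Lemmas~\ref{lem:order}--\ref{lem:cycle} carry over by reflection. The proofs of Lemmas~\ref{lem:ceiling} and~\ref{lem:least} and the arguments above apply with the strict inequalities on $y_v$ and $Y_v$ made weak. They yield a vector $b^-$ with $\mu_q$ replaced by $-\mu_q$. Take for $\rho_0$ the smaller of the two rates obtained.

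Adding the two cases of \eqref{eq:bpm} gives \eqref{eq:width}. On a tree, both bounds in \eqref{eq:bpm} for agent $j$ equal $\tau_j-D_j$ by Lemma~\ref{lem:graph}.
\end{proof}

Thus a slow input that has risen far enough is trailed by $b^+$, and one that has fallen far enough is trailed by $b^-$, up to three steps. The initial condition can transfer lag from one direction to the other, but it does not appear in the bounds \eqref{eq:width}. This leads to the following answer to Problem~\ref{pb:accuracy}.

\begin{theorem}\label{th:accuracy}
Consider the sampled observer \eqref{eq:obs}. For all $j\in\Ob$, all $\alpha$ and all $0<\rho<1$,
\begin{equation}\label{eq:E}
\tau_j-\ell_j-2\le E_j(\alpha,\rho)\le T_j+\ell_j .
\end{equation}
Furthermore,
\begin{equation}\label{eq:cut}
\Gamma_j-2\le\sup_\alpha\ \lim_{\rho\downarrow0}E_j(\alpha,\rho)\le\Gamma_j+3 .
\end{equation}
\end{theorem}

\begin{proof}
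Take a periodic input of rate $\rho$ whose maximum is at least $\max_v(\alpha_v+b_v^+)$ and whose minimum is at most $\min_v(\alpha_v-b_v^-)$. Part 2) of Theorem~\ref{th:backlash}, with $t_*=0$, applies whenever either value is attained. Hence, for all $j$,
\begin{equation}\label{eq:Eb}
E_j(\alpha,\rho)\ge\max(b_j^+,b_j^-)-2\ge W_j/2-2 .
\end{equation}
Together with \eqref{eq:width} and Lemma~\ref{lem:upper}, this proves \eqref{eq:E}.

The limit in \eqref{eq:cut} exists because $E_j$ is monotone in $\rho$. From \eqref{eq:bpm} and $|\mu_j|\le\tau_j$ we get $b_j^\pm\le\Gamma_j$. Part 3) of Theorem~\ref{th:backlash} then gives the upper bound.

For the lower bound, let $S$ attain $\Gamma_j$, and put $z=\one_S$ with $z_0=0$. The vector $Y(z)$ equals $-M\alpha$ plus a vector independent of $\alpha$. Given $\varepsilon>0$, we can therefore choose $\alpha$ so that $Y(z)=-\varepsilon\one$. Then $z$ is a ceiling of level $0$ whose odd edges form $\partial S$. By $z^*\le z$ and \eqref{eq:Mb}, we have $b_j^+\ge\Gamma_j-\varepsilon\tau_j$. Apply \eqref{eq:Eb} and let $\varepsilon\to0$.
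\end{proof}

\begin{corollary}\label{cor:size}
For all $\alpha$ and all $0<\rho<1$, some agent $j$ at distance exactly two from $i$ has
\begin{equation}\label{eq:twohop}
E_j(\alpha,\rho)\ge\frac{\eta}{m}-3\ge\frac{\eta}{\Delta^2}-3 .
\end{equation}
Moreover, for fixed $\Delta$ and $\eta\to\infty$,
\begin{equation}\label{eq:order}
1-o(1)\le\frac{\max_jE_j(\alpha,\rho)}{\|M^{-1}\|_\infty}\le\Delta+o(1),
\end{equation}
uniformly in the graph, $k$, $\alpha$ and $\rho$.
\end{corollary}

\begin{proof}
The vector $q=p/m$ is supported on the agents at distance two. By \eqref{eq:bpm} and Lemma~\ref{lem:graph}, $q^\top W/2\ge\eta/m-1$. Now \eqref{eq:Eb} gives \eqref{eq:twohop}.

Put $\tau^*=\|M^{-1}\|_\infty\ge\eta/\Delta^2$. By Lemma~\ref{lem:graph}, $T_j\le\Delta\tau^*$ and $\ell_j^2\le\Delta\tau^*\ln(1+2\Delta\eta)$. Thus $\ell_j=o(\tau^*)$, and \eqref{eq:order} follows from \eqref{eq:E}.
\end{proof}

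\begin{remark}
The agents in \eqref{eq:twohop} receive the true input from a neighbor. Increasing $k$ therefore degrades even their estimates. For fixed $\pi$ and $\Delta$, a prescribed worst-case accuracy requires a sampling frequency that grows at least linearly in $\eta$.
\end{remark}

\begin{remark}
Without a degree bound, the initial condition can change the order of the error. Let $k=2$ and let $\Ob$ be a clique with $p=\one$, so that $\tau_j=1$ and $T_j=\eta$. For $\alpha=0$ all agents move as a single one, and $E_j\le2$. By \eqref{eq:cut}, the supremum over $\alpha$ is at least $\eta/2-2$.
\end{remark}

\section{Reach of the $k$-hop Input Observer}\label{sec:reach}

We now turn to Problem~\ref{pb:reach}. Call an agent \emph{frozen} if its estimate eventually alternates between two fixed values. For a sequence $x$, put
\[
x^\flat(t)=x(t+1)-x(t-1),\qquad\Var_n(x)=\sum_{t=1}^n|x^\flat(t)| .
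\]
This variation disregards period-two chattering. No rate bound is needed in this section.

\begin{theorem}\label{th:reach}
Consider the sampled observer \eqref{eq:obs} with any initial condition $\alpha$. Let the input take values in $[r_-,r_+]$, and put $A=r_+-r_-$.
\begin{enumerate}
\item There is a constant $C$ such that, for all $n$,
\begin{equation}\label{eq:budget}
\sum_{v\in\In}\Var_n(a_v)\le\frac{m(A+3)}{2}\Var_n(r)+C .
\end{equation}
\item There is $N$, depending only on $\Gb$, $\alpha$ and $r_\pm$, with the following property. If each of the values $r_-$ and $r_+$ is held for $N$ consecutive samples infinitely often, then all but at most $mA/2$ agents of $\In$ are frozen.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a^\circ$ be the solution from $\alpha$ with constant input $r_-$. By Lemma~\ref{lem:order},
\begin{equation}\label{eq:sandwich}
a^\circ(t)\le a(t)\le a^\circ(t)+2\lceil A/2\rceil .
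\end{equation}
Since $a^\circ$ reaches a two-cycle, $a$ stays in a finite set that is the same for all inputs with values in $[r_-,r_+]$. Moreover, each $a_v$ eventually stays in an interval of length $A+3$.

1) Choose a constant $c$ such that $P(t)=p^\top a(t)-c$ satisfies $|P(t)|\le m(A+3)/2$ for large $t$. Let $\psi_v=\phi_v-1$ on $\In$ and $\psi_v=0$ elsewhere. Each $a_v^\flat(t)$ equals $0$ or $2s_v(t)$. Hence \eqref{eq:gap} and $y=rp-Ma$ give, at every $t\ge1$,
\begin{equation}\label{eq:diss}
\begin{split}
\sum_{v\in\In}|a_v^\flat|&\le(a^\flat)^\top(y-\psi)\\
&=rP^\flat-(a^\flat)^\top Ma-\psi^\top a^\flat .
\end{split}
\end{equation}
Define the bounded sequence
\[
\begin{split}
K(t)={}&r(t)P(t+1)+r(t+1)P(t)\\
&-a(t+1)^\top Ma(t)-\psi^\top\big(a(t+1)+a(t)\big).
\end{split}
\]
The right-hand side of \eqref{eq:diss} equals $K(t)-K(t-1)-P(t)r^\flat(t)$. Summing over $t$ proves \eqref{eq:budget}.

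2) By Lemma~\ref{lem:cycle}, choose $N$ such that $N$ samples at $r_-$, or at $r_+$, bring every state of the finite set above to a two-cycle for that input. Let $\overline a_v$ and $\underline a_v$ be the upper and lower limits of $a_v(t)$. Both are attained infinitely often. We consider only times late enough that $\underline a\le a(t)\le\overline a$. The agents that are not frozen form the set
\[
R=\{v\in\Ob:\overline a_v-\underline a_v\ge2\}.
\]

Let $t_*$ be the end of a hold at $r_-$. By Lemma~\ref{lem:order}, the solution never again falls below the two-cycle reached at $t_*$. Hence $a(t_*)\le\underline a+1$, so $a_v(t_*)<\overline a_v$ on $R$. For $v\in R$, let $t_v+1$ be the first time after $t_*$ at which $a_v=\overline a_v$. In the same way, starting from the end of a hold at $r_+$, let $t'_v+1$ be the first time at which $a_v=\underline a_v$. Then
\[
\begin{aligned}
a_v(t_v)&=\overline a_v-1,& y_v(t_v)&\ge0,\\
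a_v(t'_v)&=\underline a_v+1,& y_v(t'_v)&<0 .
\end{aligned}
\]
By \eqref{eq:gap},
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{v\in R}\big(y_v(t_v)-y_v(t'_v)\big)\ge2|R\cap\In| .
\end{equation}
We bound $\Sigma$ from above, one edge at a time.

First, let $v,w\in R$ be adjacent, with $t_v\le t_w$. The edge contributes
\[
\big[a_w(t_v)-a_w(t_w)\big]+\big[a_v(t_w)-a_v(t_v)\big]
\]
to the sum of the terms $y_v(t_v)$. The first bracket is at most $0$, because $w$ is still below $\overline a_w$ at time $t_v$. The second is at most $1$. By \eqref{eq:parity} their sum is even, so it is at most $0$. Symmetrically, the edge contributes at least $0$ to the sum of the terms $y_v(t'_v)$. Its contribution to $\Sigma$ is thus nonpositive.

Next, an edge from $v\in R$ to a node $w\notin R$ contributes
\[
\big[a_w(t_v)-a_w(t'_v)\big]-\big[a_v(t_v)-a_v(t'_v)\big]
\]
to $\Sigma$. The second bracket equals $\overline a_v-\underline a_v-2\ge0$. If $w\in\Ob$, then $w$ is frozen and the first bracket is at most $1$. The contribution is even, and hence nonpositive. If $w=0$, the contribution is at most $A$.

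There are $m$ edges at node $0$, so $\Sigma\le mA$. With \eqref{eq:Sigma}, this gives $|R\cap\In|\le mA/2$.
\end{proof}

\begin{remark}
For an input interval of length $U$ in the original units, the bound in 2) is $mU/(2\pi h)\le\Delta^2U/(2\pi h)$. Without holds, 1) still shows that if $\Var_n(r)\to\infty$, then at most $m(A+3)$ agents of $\In$ satisfy $\liminf_n\Var_n(a_v)/\Var_n(r)\ge1/2$. Neither count depends on $k$, although $N$ and $C$ may. In continuous time, all $\eta$ agents reproduce an input of slope bound $d<\pi$ exactly.
\end{remark}

\begin{remark}
The constant in 2) is optimal. In Example~\ref{ex:broom} we have $m=1$. Holding $r_+=0$ moves the observer from the cycle $c=0$ to the cycle $c=1$. Holding $r_-=-2\nu-\varepsilon$, with $0<\varepsilon\le1$, moves it back. So none of the $\nu$ leaves is frozen, while $mA/2=\nu+\varepsilon/2$.
\end{remark}

\section{Consequences for $k$-hop Observer Design}\label{sec:design}

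The input estimates drive the state observer of \cite{ZLD}. Consider scalar single integrators $\dot x_i=u_i$. Let $\kappa=\omega_iG>0$ be the linear gain of that observer and $\theta=\theta_i$ its discontinuous gain. If it is also run by Euler steps, then, while $u_i=0$, the vector $\tilde x$ of state estimation errors obeys
\begin{equation}\label{eq:state}
\begin{split}
\tilde x(t+1)=\tilde x(t)+h\big[&-\kappa M\tilde x(t)-\theta\sign(M\tilde x(t))\\
&+\delta e(t)\big].
\end{split}
\end{equation}
In continuous time the input error vanishes, so any $\theta>0$ suffices for exact convergence \cite[Lemma~4]{ZLD}. Under sampling, a small $\theta$ leaves a persistent error even about an agent at rest.

\begin{corollary}\label{cor:state}
Let $\bar\tau=\one^\top M^{-1}\one/\eta$ and $\beta=\bar\tau-\sqrt{\Delta\bar\tau}-2$. Then $\bar\tau\ge\eta/m$. For every $\alpha$ and every $0<\rho<1$, there is an input of rate $\rho$, equal to zero from some time on, for which every solution of \eqref{eq:state} satisfies
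\begin{equation}\label{eq:bias}
\limsup_{t\to\infty}\|\tilde x(t)\|_\infty\ge\frac{\eta}{\kappa m}\,(\delta\beta-\theta).
\end{equation}
\end{corollary}

\begin{proof}
The first claim follows from the Cauchy--Schwarz inequality $\eta^2\le(\one^\top M\one)(\one^\top M^{-1}\one)$.

For $q=\one/\eta$ we have $\tau_q=\bar\tau$ and, by \eqref{eq:green},
\[
\ell_q^2\le|\Eb|\,g^\top Mg=|\Eb|\bar\tau/\eta\le\Delta\bar\tau .
\]
By \eqref{eq:bpm}, one of $q^\top b^+$ and $q^\top b^-$ is at least $\beta+2$. Assume it is the first, the other case being symmetric.

Hold the input at $-3\max_jT_j$ until $a\le-b^+$. This happens by Lemma~\ref{lem:upper}, since $\ell_j\le T_j$ and $b_j^+\le T_j$. Then raise the input to zero at rate $\rho$ and keep it there. By Theorem~\ref{th:backlash}, $\one^\top e(t)\ge\eta\beta$ from then on. Summing the rows of \eqref{eq:state} gives
\[
\one^\top\big(\tilde x(t+1)-\tilde x(t)\big)\ge h\big[\eta(\delta\beta-\theta)-\kappa m\|\tilde x(t)\|_\infty\big].
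\]
If \eqref{eq:bias} failed, $\tilde x$ would be bounded while $\one^\top\tilde x\to\infty$, which is impossible.
\end{proof}

The backlash arises because estimates are fed back toward the observed agent. If the agents know their own and their neighbors' distances from $i$, an elementary change removes this feedback.

\begin{proposition}\label{prop:layer}
In \eqref{eq:obs}, restrict the sum defining $y_v$ to the neighbors $w$ with $D_w=D_v-1$. Then, for every $\alpha$ and every input of rate $\rho<1$, we have $|e_v(t)|\le2D_v\le2(k-1)$ for all $v\in\Ob$ and all large $t$.
\end{proposition}

\begin{proof}
We use induction on $D_v$, with $e_0=0$. Let $n_v\ge1$ be the number of retained terms, so that $y_v=\sum_w(e_v-e_w)$ with each $e_w$ bounded. If $s_v$ were eventually $1$, then $e_v\to-\infty$ and $y_v\to-\infty$, a contradiction. Likewise $s_v$ is not eventually $-1$.

An upward step decreases $y_v$ by an amount in $[0,2n_v]$, and a downward step increases it by such an amount. So, once both have occurred, $|y_v|\le2n_v$. Thus $e_v$ is within $2$ of the mean of the retained errors $e_w$.
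\end{proof}

\section{Examples}\label{sec:examples}

When $\Gb$ is a tree, Theorem~\ref{th:backlash} gives $W_j=2(\tau_j-D_j)$ for every initial condition. By the proof of Lemma~\ref{lem:graph}, $\tau_j$ is the sum, over the edges between $0$ and $j$, of the number of agents behind each edge. The values below come from these formulas.

Let $\mathcal G$ be a path with $i$ at one end. The agent at distance $k$ has $\tau_j=k(k-1)/2$, so
\[
W_j=(k-1)(k-2).
\]
The simulation in \cite{ZLD} uses four agents on a path, with $k=3$, $h=10^{-3}$ and $\pi=9.7$ for the end agents. With these values the width is $2\delta\approx0.02$, comparable to ordinary chattering.

Now let the ball of radius $k$ around $i$ be that of the $3$-regular tree. Then $m=6$, $\eta=6(2^{k-1}-1)$, and
\[
W_j=\begin{cases}2^k-4&\text{at distance }2,\\[2pt]2^{k+1}-4k&\text{at distance }k.\end{cases}
\]
Take $k=10$ and the same $\pi$ and $h$. By \cite{CRM}, this gain still gives exact continuous-time tracking for slope bounds $d<\pi$. After sampling, the two widths are about $9.9$ and $19.5$ in the original units. If the input ranges over an interval of length $1$ and rests at its ends as in Theorem~\ref{th:reach}, at most $309$ of the $3060$ agents beyond two hops keep responding. The observer of Proposition~\ref{prop:layer} has ultimate error at most $18\delta<0.18$ at every agent.

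\section{Conclusion and Future Work}\label{sec:conclusion}

Synchronous Euler sampling gives the $k$-hop input observer a backlash. On graphs of bounded degree, its largest width grows at least linearly with the number of observing agents, for every initialization. For an input that rests at its extremes, the number of agents that keep responding is limited by the ratio of its range to the step $\pi h$, independently of $k$. Listening only to neighbors closer to the observed agent gives an error at most linear in $k$.

The lower bounds rely on the parity relation \eqref{eq:parity}, so they do not cover asynchronous clocks, unequal gains or implicit discretizations. These cases, the best constant in \eqref{eq:order} for typical initial conditions, and the effect of the backlash in closed loop remain open.

\begin{thebibliography}{99}

\bibitem{GM} A. Gasparri and A. Marino, ``A distributed framework for $k$-hop control strategies in large-scale networks based on local interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.

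\bibitem{ZLD} T. Zaccherini, S. Liu, and D. V. Dimarogonas, ``Communication-aware multi-agent systems control based on $k$-hop distributed observers,'' arXiv:2503.07246, 2025.

\bibitem{CRM} Y. Cao, W. Ren, and Z. Meng, ``Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking,'' \emph{Syst. Control Lett.}, vol.~59, 2010.

\bibitem{ZLD2} T. Zaccherini, S. Liu, and D. V. Dimarogonas, ``Observer-based control for multi-agent systems under communication-task graph mismatch and directed switching topologies,'' arXiv:2610.28094, 2026.

\bibitem{LYT} Y. Liu, T. Yan, M. Tian, Y. Yu, and B. Zhong, ``Communication-aware synthesis of safe controllers for discrete-time linear multi-agent systems with distributed $k$-hop observation,'' arXiv:2610.00925, 2026.

\bibitem{GY} Z. Galias and X. Yu, ``Euler's discretization of single input sliding-mode control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.

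\bibitem{AGUH} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Usai, and H. Haimovich, ``Exact leader estimation: A new approach for distributed differentiation,'' arXiv:2502.09529, 2025.

\bibitem{DP} M. Doostmohammadian and S. Pequito, ``Low-bit distributed constrained optimization with application to optimal scheduling and allocation,'' arXiv:2610.24431, 2026.

\bibitem{CF} F. Ceragioli and P. Frasca, ``Consensus and disagreement: The role of quantized behaviours in opinion dynamics,'' arXiv:1607.01482, 2016.

\bibitem{BG} J. Bitar and E. Goles, ``Parallel chip firing games on graphs,'' \emph{Theor. Comput. Sci.}, vol.~92, pp.~291--300, 1992.

\bibitem{Lev} L. Levine, ``Parallel chip-firing on the complete graph: Devil's staircase and Poincar\'e rotation number,'' \emph{Ergodic Theory Dynam. Syst.}, vol.~31, pp.~891--910, 2011.

\bibitem{WL} D. Wang and N. Lannan, ``All parallel chip-firing games with $2|E|-|V|<|\sigma|<2|E|$ have period $2$,'' arXiv:2608.04153, 2026.

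\bibitem{JSZ} T.-Y. Jiang, Z. Scully, and Y. X. Zhang, ``Motors and impossible firing patterns in the parallel chip-firing game,'' \emph{SIAM J. Discrete Math.}, vol.~29, pp.~615--630, 2015.

\bibitem{GFP} E. Goles-Chacc, F. Fogelman-Souli\'e, and D. Pellegrin, ``Decreasing energy functions as a tool for studying threshold networks,'' \emph{Discrete Appl. Math.}, vol.~12, 1985.

\bibitem{Mid} A. A. Middleton, ``Asymptotic uniqueness of the sliding state for charge-density waves,'' \emph{Phys. Rev. Lett.}, vol.~68, 1992.

\bibitem{FLP} A. Fey, L. Levine, and Y. Peres, ``Growth rates and explosions in sandpiles,'' \emph{J. Stat. Phys.}, vol.~138, 2010.

\bibitem{Dhar} D. Dhar, ``Self-organized critical state of sandpile automaton models,'' \emph{Phys. Rev. Lett.}, vol.~64, 1990.

\bibitem{BLS} A. Bj\"orner, L. Lov\'asz, and P. W. Shor, ``Chip-firing games on graphs,'' \emph{Eur. J. Combin.}, vol.~12, 1991.

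\end{thebibliography}
\end{document}
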